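\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\B}{\operatorname{B}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\title{Partial pivoting growth of diagonal butterfly matrices\\ and linear families of Hadamard matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact growth computations for Gaussian elimination on random butterfly matrices have relied on scalar rotation blocks. We treat the diagonal butterflies, in which the rotations of a block have separate angles. For independent uniform angles and order $N=2^n$, we prove that the growth factor under partial pivoting is $N^{\kappa+o(1)}$ in probability. The exponent is characterized through a minimax game on a binary tree, and $0.139<\kappa<0.201$ for both the simple and the nonsimple ensemble. The largest pivot exceeds the last one by a power of $N$. For arbitrary angles, partial pivoting growth is at most $N$, with equality exactly for scaled Hadamard matrices. For complete pivoting on the random ensembles we obtain only a polynomial lower bound.

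We also show that butterflies are nearly the largest linear source of Hadamard matrices. If a family of real or complex Hadamard matrices of any order $N$ is a coset of a group under entrywise multiplication, then it has at most $N+(N-1)\log_2N$ free entries. For $N=2^n$, the butterfly family has $N+\frac12N\log_2N$.
\end{abstract}

\section{Introduction}

Gaussian elimination (GE) reduces a nonsingular matrix $A=A^{(1)}$ of order $N$ to an upper triangular matrix $U=A^{(N)}$. At step $k$ it selects a pivot in the \emph{active block} of $A^{(k)}$, formed by the last $N-k+1$ rows and columns. It moves the pivot to position $(k,k)$ and clears the entries below it. Partial pivoting (GEPP) selects an entry of largest magnitude in the first active column. Complete pivoting (GECP) searches the whole active block. The standard rounding error bounds are proportional to the growth factor
\[
\rho(A)=\frac{\max_k\|A^{(k)}\|_{\max}}{\|A\|_{\max}},\qquad \|A\|_{\max}=\max_{i,j}|A_{ij}|.
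\]
We work in exact arithmetic.

In the worst case, growth is exponential for GEPP and quasi-polynomial for GECP \cite{Wi61,SU26}. It is far smaller on typical inputs, which has motivated the study of random matrices \cite{TS90,HT24,Ur26}. Orthogonality alone does not make growth small. A Hadamard matrix, that is, a matrix $H\in\{\pm1\}^{N\times N}$ with $HH^\top=NI$, has growth at least $N$ under every pivoting strategy \cite{HH89}. A Haar orthogonal matrix typically has growth at least of order $N/\log N$ \cite{HHP21}.

Butterfly matrices are recursively defined orthogonal matrices, proposed by Parker as random preconditioners for GE \cite{Pa95}. They may be \emph{scalar} or \emph{diagonal}, and \emph{simple} or \emph{nonsimple}. A simple scalar butterfly is a Kronecker product of plane rotations. Peca-Medlin and Trogdon used this to find the law of its GEPP growth factor \cite{PT23}, and Peca-Medlin obtained the same law for GECP when the angles are suitably ordered \cite{PM24}. Gunawan, Peca-Medlin and Zhong studied GEPP on the nonsimple scalar class \cite{GPZ26}. For the diagonal classes the earlier evidence is numerical, and their growth analysis is listed as an open direction in \cite{PM24}. The difficulty is that the rows entering a recursive block carry unequal random weights. Each pivot decision then depends on all earlier levels of the recursion, and the product formulas of the scalar case are lost.

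The paper \cite{PM24} also builds Hadamard matrices from the signs of butterfly matrices. This yields $2^{\Theta(N\log N)}$ matrices, the order that Ferber, Jain and Zhao conjectured for the number of all Hadamard matrices \cite{FJZ22}. The construction is linear, in the sense that each entry is a fixed product of freely chosen signs. It is natural to ask whether another linear construction could do much better.

\subsection{Outline of results}

Our main result is Theorem~\ref{thm:main}. It shows that GEPP growth on each random diagonal ensemble has a deterministic exponent, and it identifies that exponent in terms of a game. For simple scalar butterflies the last pivot is the largest \cite{PT23}. For the diagonal ensembles this fails by a power of $N$. Theorem~\ref{thm:worst} gives the sharp worst-case bound $\rho\le N$ for GEPP on all four classes.

Section~\ref{sec:had} answers the question about linear constructions. Theorem~\ref{thm:linear} shows that none has more than twice as many free parameters as the butterfly construction. As a consequence, for fixed $N=2^n$ and sufficiently large even $q$, there are $q^{\Theta(N\log N)}$ complex Hadamard matrices whose entries are $q$th roots of unity.

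Two limitations should be stated at the outset. We have no closed form for the GEPP exponent. We also do not determine the GECP growth of the random diagonal ensembles, for which we prove only the lower bound in Corollary~\ref{cor:any}.

\section{Growth factors of diagonal butterfly matrices}

\subsection{Random butterfly matrices}

We use the notation of \cite{PM24}. In this section $N=2^n$. The class $\B^{(D)}(N)$ of diagonal butterflies is defined by $\B^{(D)}(1)=\{1\}$ and the recursion
\begin{equation}\label{eq:def}
B=\begin{bmatrix}CA_1&SA_2\\-SA_1&CA_2\end{bmatrix},\qquad
C=\diag(\cos\theta_i)_{i\le N/2},\quad S=\diag(\sin\theta_i)_{i\le N/2},
\end{equation}
where $A_1,A_2\in\B^{(D)}(N/2)$. The butterfly is simple if $A_1=A_2$ at every level, and scalar if $C$ and $S$ are always multiples of the identity. Thus $\B^{(D)}(N)$ contains all four classes. Independent uniform angles on $[0,2\pi)$ give the nonsimple ensemble $\B^{(D)}(N,\Sigma_D)$, with $Nn/2$ angles, and the simple ensemble $\B_s^{(D)}(N,\Sigma_D)$, with $N-1$ angles.

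For a uniform angle $\theta$, put $\phi(\lambda)=\E|\cos\theta|^\lambda$ and $\phi_s(\lambda)=\E\max(|\cos\theta|,|\sin\theta|)^\lambda$. Define
\[
\beta=\max_{\lambda>0}\frac{-\log_2(2\phi(\lambda))}{\lambda},\qquad
\alpha=\begin{cases}
\displaystyle\max_{\lambda>0}\frac{-\log_2(4\phi(\lambda))}{\lambda}&\text{for the nonsimple ensemble},\\[8pt]
\displaystyle\max_{\lambda>0}\frac{-\log_2(2\phi_s(\lambda))}{\lambda}&\text{for the simple ensemble}.
\end{cases}
\]
The maxima are attained and positive, since $\phi$ and $\phi_s$ equal $1$ at $0$ and decay like $\lambda^{-1/2}$. Numerically, $\beta=0.1130\ldots$, and $\alpha=0.0265\ldots$ in both cases. We write $Y_N=N^{c+o(1)}$ when $\log Y_N/\log N\to c$ in probability.

We will use two classical facts about branching random walks (see \cite{Shi15}). Let each vertex of the rooted binary tree put an independent copy of a pair $(\xi_1,\xi_2)$ of nonnegative random variables on its two downward edges. Let $\Sigma_x$ be the sum along the path from the root to a vertex $x$, and let $\psi(\lambda)=\E[2^{-\lambda\xi_1}+2^{-\lambda\xi_2}]$. Suppose that $-\lambda^{-1}\log_2\psi(\lambda)$ attains its maximum $c$ over $\lambda>0$ at $\lambda_0$. Then, almost surely,
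\begin{equation}\label{eq:brw}
\frac1n\min_{|x|=n}\Sigma_x\to c
\qquad\text{and}\qquad
\sum_{|x|=n}2^{-\lambda_0(\Sigma_x-cn)}\to0 .
\end{equation}
The first limit is the Hammersley--Kingman--Biggins theorem. The second is the critical case of Biggins' martingale convergence theorem \cite{Bi77,Ly97}. The sum in it has mean $1$.

\subsection{GEPP growth factor of butterfly matrices}

\begin{theorem}\label{thm:worst}
Let $B\in\B^{(D)}(N)$. Using GEPP with any tie-breaking, $\rho(B)\le N$, with equality if and only if $\sqrt NB$ is a Hadamard matrix. In the Hadamard case, GECP also has growth $N$, provided that ties are resolved in favor of the leftmost column.
\end{theorem}

\begin{theorem}\label{thm:main}
There is a constant $\gamma$, given by Proposition~\ref{prop:game}, with
\[
\beta<\gamma\le\tfrac12\log_2(4/\pi)=0.1742\ldots
\]
and with the following property. If $B\sim\B^{(D)}(N,\Sigma_D)$ or $B\sim\B_s^{(D)}(N,\Sigma_D)$, then, using GEPP,
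\[
\rho(B)=N^{\alpha+\gamma+o(1)},\qquad
\max_k|U_{kk}|=N^{\gamma+o(1)},\qquad
|U_{NN}|=N^{\beta+o(1)}.
\]
\end{theorem}

The exponent $\kappa$ in the abstract is $\alpha+\gamma$. The term $\alpha$ comes from the denominator of the growth factor, through the following estimate, which is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:max}
For both ensembles, $\|B\|_{\max}=N^{-\alpha+o(1)}$.
\end{proposition}

Under any pivoting strategy, the last pivot is the reciprocal of an entry of $B^{-1}=B^\top$. This observation, from \cite{HH89}, gives $\rho(B)\ge\|B\|_{\max}^{-2}$.

\begin{corollary}\label{cor:any}
For both ensembles and every pivoting strategy, including GECP, $\rho(B)\ge N^{2\alpha-o(1)}$ with probability tending to one.
\end{corollary}

To analyze GEPP we allow row weights, so that the recursion closes. Let $W=\diag(w_1,\dots,w_N)$ be nonsingular. Let $\mathbf a_i$ and $\mathbf b_i$ be the rows of $A_1$ and $A_2$ in \eqref{eq:def}, and write $c_i=\cos\theta_i$, $s_i=\sin\theta_i$ and $i'=i+N/2$. Rows $i$ and $i'$ of $WB$ are
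\[
(w_ic_i\,\mathbf a_i,\ w_is_i\,\mathbf b_i)\qquad\text{and}\qquad(-w_{i'}s_i\,\mathbf a_i,\ w_{i'}c_i\,\mathbf b_i).
\]
Their left halves are proportional. Call the row with the larger left half the \emph{winner} of the pair, and the other the \emph{loser}. In case of a tie, the winner is the row that GEPP uses first. We can write
\begin{equation}\label{eq:pair}
\text{winner}_i=(u_i\mathbf a_i,\ v_i\mathbf b_i),\qquad
\text{loser}_i=\tau_i\cdot\text{winner}_i+(0,\ d_i\mathbf b_i),\qquad|\tau_i|\le1 .
\end{equation}
Here $|v_i|\le\max(|w_i|,|w_{i'}|)$. Comparing $2\times2$ determinants gives $|u_id_i|=|w_iw_{i'}|$, so
\begin{equation}\label{eq:rec}
|u_i|=\max\bigl(|w_ic_i|,\,|w_{i'}s_i|\bigr),\qquad
|d_i|=\min\bigl(|w_i/s_i|,\,|w_{i'}/c_i|\bigr).
\end{equation}
Let $\sigma(k)$ be the number of ones in the binary expansion of $k-1$.

\begin{lemma}\label{lem:block}
Apply GEPP to $WB$, with any row order and any tie-breaking.
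\begin{enumerate}
\item[(a)] The first $N/2$ pivot rows are the winners, and on their left halves these steps perform GEPP on $\diag(u)A_1$. Until $\mathrm{winner}_i$ is used, the current rows of pair $i$ satisfy the second identity in \eqref{eq:pair}. After that, $\mathrm{loser}_i$ equals $(0,d_i\mathbf b_i)$ for the rest of these steps.
\item[(b)] The last $N/2$ steps perform GEPP on $\diag(d)A_2$.
\item[(c)] Every active row at step $k$ is a linear combination of at most $2^{\sigma(k)}$ rows of $WB$, with coefficients of magnitude at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a pair in which neither row has been used. Its left halves have ratio $\tau_i$, so a step in the left half subtracts multiples of the pivot row in that same ratio. This preserves the second identity in \eqref{eq:pair}. Hence the first row of the pair that GEPP selects is the winner. That step turns the loser into $(0,d_i\mathbf b_i)$, which is neither selected nor changed during the remaining steps in the left half. Each of the $N/2$ pairs therefore supplies exactly one of the first $N/2$ pivots. This proves (a) and (b).

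We prove (c) by induction on $n$, the case $n=0$ being trivial. Let $k\le N/2$. By induction, an active winner $i$ is a combination of at most $2^{\sigma(k)}$ original winners, with coefficients $|\ell_j|\le1$, and $\ell_i=1$. Its loser has coefficient $1$ on the original loser $i$ and coefficient $\tau_i\ell_j$ on each original winner $j\ne i$. A loser whose winner has been used has just the two coefficients $1$ and $-\tau_i$. This occurs only for $k\ge2$, when $2^{\sigma(k)}\ge2$.

For $k>N/2$, apply the induction hypothesis to $\diag(d)A_2$. Its rows are $\text{loser}_i-\tau_i\,\text{winner}_i$, they involve disjoint pairs, and $\sigma(k)=\sigma(k-N/2)+1$.
\end{proof}

Starting from $W=I$, Lemma~\ref{lem:block} produces a subproblem $\diag(w^\omega)B^\omega$ of order $N/2^{|\omega|}$ for each binary word $\omega$ of length $|\omega|\le n$. The weights $w^{\omega0}$ and $w^{\omega1}$ are the vectors $u$ and $d$ obtained from $w^\omega$. Label column $k$ by the $n$-digit binary expansion of $k-1$. Then subproblem $\omega$ consists of the columns whose labels begin with $\omega$. If $\omega$ is the label of $k$, then $|U_{kk}|=|w^\omega|$.

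\begin{proof}[Proof of Theorem~\ref{thm:worst}]
By Lemma~\ref{lem:block}(c), the active entries at step $k$ have magnitude at most $2^{\sigma(k)}\|B\|_{\max}$. Hence $\rho(B)\le N$, and equality requires $|U_{NN}|=N\|B\|_{\max}$. By \eqref{eq:rec}, each level multiplies the largest weight by at most $\sqrt2$, so $|U_{NN}|\le\sqrt N$. Equality therefore forces $\|B\|_{\max}\le N^{-1/2}$. Since $B$ is orthogonal, $\sqrt NB$ is then a Hadamard matrix.

Conversely, let $\sqrt NB$ be a Hadamard matrix. Comparing paired rows in \eqref{eq:def} and using induction shows that every sine and cosine has magnitude $2^{-1/2}$. Then \eqref{eq:rec} gives $|U_{kk}|=2^{\sigma(k)}N^{-1/2}$, which equals the bound on all active entries at step $k$. So $\rho(B)=N$, and the first active column always contains a largest active entry. GECP with the stated tie-breaking therefore performs only GEPP steps.
\end{proof}

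GEPP does not control the entries outside the pivot column. For random angles, cancellation bounds them in terms of the weights. Let $w_{\max}=\max_{|\omega|\le n}\|w^\omega\|_\infty$.

\begin{lemma}\label{lem:entries}
For both ensembles, $\max_k\|B^{(k)}\|_{\max}\le(3\sqrt n+1)\,w_{\max}$ with probability tending to one.
\end{lemma}

\begin{proof}
It suffices to bound each active entry at each step $k$. Those in column $k$ are bounded by the pivot. Consider a column $l>k$, and let $\omega$ be the longest common prefix of the labels of $k$ and $l$. Then $k$ lies in the left half of subproblem $\omega$ and $l$ in its right half.

Apply Lemma~\ref{lem:block}(a) and (b) along the letters of $\omega$. On the columns of subproblem $\omega$, each active row of $B^{(k)}$ is an active row of that subproblem multiplied by a number of magnitude at most $1$. Use the notation \eqref{eq:pair} for this subproblem, and let $\mathbf y$ be the column of its block $A_2$ that corresponds to $l$. By Lemma~\ref{lem:block}(a), our entry has magnitude at most
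\begin{equation}\label{eq:sum}
\Bigl|\sum_i\ell_iv_iy_i\Bigr|+\max_i|d_i|.
\end{equation}
Here the coefficients $\ell_i$ express an active row of $\diag(u)A_1$ in terms of its original rows. They satisfy $|\ell_i|\le1$ by Lemma~\ref{lem:block}(c). At most $N^3$ such sums occur.

Condition on the angles at all other levels of the recursion, and on the magnitudes $|c_i|,|s_i|$ of subproblem $\omega$. This determines $w^\omega$, $A_1$, $A_2$ and the winners, since ties have probability zero. Condition also on the signs of the $u_i$, which determines $\ell$. One of $u_i,v_i$ contains the factor $c_i$ and the other contains $s_i$. The signs of the $v_i$ are therefore still independent and uniform.

Since $\mathbf y$ is a unit vector, $\sum_i(\ell_iv_iy_i)^2\le\max_iv_i^2$. By Hoeffding's inequality, the first term of \eqref{eq:sum} exceeds $3\sqrt n\max_i|v_i|$ with probability at most $2e^{-9n/2}=o(N^{-3})$. Finally, $|v_i|,|d_i|\le w_{\max}$.
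\end{proof}

\subsection{The pivot game}

Fix a word $\omega$. In both ensembles the entries of $w^\omega$ depend on disjoint sets of angles, so their magnitudes are independent and identically distributed. Let $X_\omega$ have the law of $\log_2|w_1^\omega|$. By \eqref{eq:rec} and the symmetry between sine and cosine, $X_\emptyset=0$ and
\begin{equation}\label{eq:game}
X_{\omega0}\overset{d}{=}\max(X'-\xi',\,X''-\xi''),\qquad
X_{\omega1}\overset{d}{=}\min(X'+\xi',\,X''+\xi'').
\end{equation}
Here $X',X''$ are copies of $X_\omega$, $(\xi',\xi'')=(-\log_2|\cos\theta|,-\log_2|\sin\theta|)$, and $X',X'',\theta$ are independent. The law of $X_\omega$ is the same for the two ensembles.

Thus $X_\omega$ is the value of a game on the binary tree of depth $|\omega|$. The levels carry the letters of $\omega$, with the last letter at the root. Each internal vertex puts an independent pair of \emph{tolls} $(\xi',\xi'')$ on its two edges. A token moves from the root to a leaf. At a letter $0$, the player Max chooses the edge and its toll is subtracted. At a letter $1$, the player Min chooses the edge and its toll is added. More generally, $X_{\omega\eta}$ is the value of the game $\eta$ when the leaves carry independent copies of $X_\omega$. For background on random minimax trees and recursions of this kind, see \cite{Pe80,AB05}.

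At each vertex, call the edge with the smaller toll \emph{cheap} and the other \emph{dear}. Since $\P(|\cos\theta|<\varepsilon)\le\varepsilon$,
\begin{equation}\label{eq:tolls}
0\le\xi_{\rm cheap}\le\tfrac12,\qquad \P(\xi_{\rm dear}>t)\le2^{1-t}.
\end{equation}
Min can always take the cheap edge, so $X_\omega$ is at most half the number of ones in $\omega$. Define the largest median
\[
m_n=\max_{|\omega|=n}\ \max\{s:\P(X_\omega\ge s)\ge\tfrac12\}.
\]
Since $X_{1^n}\ge0$, we have $0\le m_n\le n/2$.

\begin{proposition}\label{prop:game}
The limit $\gamma=\lim m_n/n$ exists, and $\beta<\gamma\le\frac12\log_2(4/\pi)$. For every $\varepsilon>0$ and all sufficiently large $n$:
\begin{enumerate}
\item[(a)] some word $\omega$ of length $n$ has $\P(X_\omega\ge(\gamma-\varepsilon)n)\ge1-\varepsilon$;
\item[(b)] every word $\omega$ of length at most $n$ has $\P(X_\omega>(\gamma+\varepsilon)n)\le4^{-n}$.
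\end{enumerate}
\end{proposition}

The proof rests on three estimates, each of which changes a probability greatly at a small cost in value.

\begin{lemma}\label{lem:amp}
Let $s\in\mathbb R$ and $t\ge0$, and let $r,h$ be positive integers.
\begin{enumerate}
\item[(i)] If $\P(X_\omega<s)\le p$, then $\P(X_{\omega0^r}<s-t-r/2)\le(p+2^{1-t})^r$.
\item[(ii)] If $\P(X_\omega\ge s)\ge2^{-h}$, then $\P(X_{\omega0^{3h}}\ge s-12h)\ge\frac12$.
\item[(iii)] If $\P(X_\omega>s)=p$ and the word $\eta$ contains exactly $r$ ones, then
\[
\P(X_{\omega\eta}>s+t+r/2)\le2^{|\eta|}\bigl(2^{1-t}+2^{|\eta|}p\bigr)^r.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the game $0^r$, consider the path of cheap edges from the root. At any of its $r$ internal vertices, Max may take the dear edge and then follow cheap edges to a leaf. This gives a value of at least $s-t-r/2$, unless that dear toll exceeds $t$ or that leaf value is below $s$. The $r$ attempts use distinct dear tolls and distinct leaves, so these exceptional events are independent. Each has probability at most $p+2^{1-t}$.

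(ii) Let $q_j=\P(X_{\omega0^j}\ge s-4j)$. Both tolls at a vertex are at most $4$ with probability at least $7/8$. Hence
\[
q_{j+1}\ge\tfrac78(2q_j-q_j^2)\ge\min\bigl(\tfrac12,\tfrac{21}{16}q_j\bigr).
\]
The claim follows because $(21/16)^3>2$.

(iii) Suppose Max has a strategy in the game $\eta$ that guarantees more than $s+t+r/2$. Let $\Pi$ be the path played when Min always takes the cheap edge. At any of the $r$ vertices of $\Pi$ belonging to Min, Min could instead take the dear edge once and cheap edges afterwards. So at each such vertex, either the dear toll exceeds $t$, or the subtree branching off $\Pi$ contains a leaf of value above $s$. For a fixed path these $r$ events are independent, and each has probability at most $2^{1-t}+2^{|\eta|}p$. Now sum over the $2^{|\eta|}$ possible paths.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Put $\gamma=\limsup m_n/n$.

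\medskip\noindent\emph{Existence of the limit, and (a).}
We repeat a good word, inserting a short run of zeros after each copy to suppress failures. Let $\eta$ have length $L$ and satisfy $\P(X_\eta\ge m_L)\ge\frac12$. Put $h=\lceil\sqrt L\,\rceil+2$, $\zeta=\eta0^{4h}$ and $g=m_L-3h-5$. We claim that
\begin{equation}\label{eq:repeat}
\P(X_{\zeta^k}<kg)\le2^{-L-2}\qquad\text{for all }k\ge0.
\end{equation}
This is trivial for $k=0$. Assume it for $k$, and play the game $\eta$ with leaf values distributed as $X_{\zeta^k}$. With probability at least $3/4$, all $2^L$ leaf values are at least $kg$. This event is independent of the tolls, so
\[
\P(X_{\zeta^k\eta}<kg+m_L)\le\tfrac58 .
\]
Lemma~\ref{lem:amp}(i) with $r=3h$ and $t=4$ lowers the failure probability to $(3/4)^{3h}\le2^{-h}$. A second application, with $r=h$ and $t=h+1$, lowers it to $2^{-h(h-1)}\le2^{-L-2}$. The total loss in value is $3h+5$, which proves \eqref{eq:repeat} for $k+1$.

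For general $n$, write $n=k(L+4h)+j$ with $0\le j<L+4h$, and take $\omega=1^j\zeta^k$. Since $X_{1^j}\ge0$, the bound \eqref{eq:repeat} also holds for $X_\omega$. Thus $\liminf m_n/n\ge g/(L+4h)$. Letting $L\to\infty$ along a sequence on which $m_L/L\to\gamma$ shows that the limit exists, and proves (a).

\medskip\noindent\emph{Proof of (b).}
We show that a value reached with probability above $4^{-n}$ is nearly typical for another word. Put $s=(\gamma+\varepsilon)n$ and $r=\lceil n^{1/3}\rceil$. Suppose that $|\omega|\le n$ and $\P(X_\omega>s)>4^{-n}$.

The word $\omega$ has more than $2s$ ones, so it has at least $r^2$ ones when $n$ is large. Split the shortest suffix containing $r^2$ ones into $r$ blocks with $r$ ones each. One of these blocks, $\eta$, has length at most $n/r$. Write $\omega=\omega'\eta\zeta$, where $\zeta$ has at most $r^2$ ones.

The value of the game $\zeta$ exceeds its largest leaf value by at most $r^2/2$, and there are at most $2^n$ leaves. Therefore
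\[
\P(X_{\omega'\eta}>s-r^2/2)>8^{-n}.
\]
Put $t=4n/r+2$, $s'=s-r^2/2-r/2-t$ and $p=\P(X_{\omega'}>s')$. Lemma~\ref{lem:amp}(iii) gives
\[
8^{-n}<2^n\bigl(2^{-4n/r-1}+2^{n/r}p\bigr)^r,\qquad\text{and hence}\qquad p>2^{-5n/r-1}.
\]
Apply Lemma~\ref{lem:amp}(ii) to $\omega'$ with $h=\lceil5n/r\rceil+1$. It produces a word of some length $n'\le n+O(n^{2/3})$ which shows that
\[
m_{n'}\ge s'-12h=(\gamma+\varepsilon)n-O(n^{2/3}).
\]
For large $n$ this contradicts $m_j/j\to\gamma$.

\medskip\noindent\emph{The upper bound on $\gamma$.}
Bounding the maximum in \eqref{eq:game} by a sum gives $\E4^{X_{\omega0}}\le\E4^{X_\omega}$. Letting Min take the cheap edge gives
\[
\E4^{X_{\omega1}}\le\E4^{X_\omega}\cdot\frac4\pi\int_0^{\pi/4}\sec^2\theta\,d\theta=\frac4\pi\,\E4^{X_\omega}.
\]
By Markov's inequality, $4^{m_n}\le2(4/\pi)^n$.

\medskip\noindent\emph{The strict lower bound on $\gamma$.}
Let $\lambda$ attain the maximum that defines $\beta$. Since $2\phi(2)=1$ and $\phi$ is decreasing, $\lambda>2$. Put $M(\omega)=\E2^{-\lambda X_\omega}$. We will find numbers $\varepsilon_L\to0$, not depending on $\omega$, such that
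\begin{equation}\label{eq:gain}
M(\omega1^L0)\le\varepsilon_L\,2^{-\lambda\beta L}M(\omega)\qquad\text{whenever }M(\omega)<\infty .
\end{equation}
Play the game $1^L$ with independent leaf values $X_x$ distributed as $X_\omega$. Its value is $X_{\omega1^L}=\min_x(\Sigma_x+X_x)$, where $\Sigma_x$ is the total toll on the way to the leaf $x$. Hence
\[
T:=\frac{2^{\lambda\beta L}\,2^{-\lambda X_{\omega1^L}}}{M(\omega)}
\le\sum_x2^{-\lambda(\Sigma_x-\beta L)}\,\frac{2^{-\lambda X_x}}{M(\omega)} .
\]
Given the tolls, the right side has mean $Z_L=\sum_x2^{-\lambda(\Sigma_x-\beta L)}$. So $\E T\le1$, and Jensen's inequality gives
\[
\E\min(T,1)\le\E\min(Z_L,1)=:\delta_L .
\]
By \eqref{eq:brw} with $\psi=2\phi$, we have $\delta_L\to0$. Put $a=1/(2\lambda)$. Splitting according to whether $T\le1$ and using H\"older's inequality, we obtain $\E T^a\le\delta_L^a+\delta_L^{1-a}$.

Now append the letter $0$. With independent copies $T',T''$ of $T$,
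\[
\frac{M(\omega1^L0)}{2^{-\lambda\beta L}M(\omega)}
=\E\min\bigl(2^{\lambda\xi_{\rm cheap}}T',\,2^{\lambda\xi_{\rm dear}}T''\bigr)
\le2^{\lambda/2}\;\E2^{\xi_{\rm dear}/2}\;\E T^a .
\]
Here we used $\min(x,y)\le x^{1-a}y^a$ and $\E T^{1-a}\le1$. The factor $\E2^{\xi_{\rm dear}/2}$ is finite by \eqref{eq:tolls}. This proves \eqref{eq:gain}.

Fix $L$ with $\varepsilon_L\le2^{-\lambda(\beta+1)}$. Iterating \eqref{eq:gain} from the empty word gives
\[
M\bigl((1^L0)^k\bigr)\le2^{-\lambda k(\beta(L+1)+1)}.
\]
By Markov's inequality, $m_{k(L+1)}\ge k(\beta(L+1)+1)-1/\lambda$. Hence $\gamma\ge\beta+1/(L+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\varepsilon>0$. There are $(n+1)N$ weights in all. By Proposition~\ref{prop:game}(b) and a union bound, $w_{\max}\le N^{\gamma+\varepsilon}$ with probability tending to one. By Proposition~\ref{prop:game}(a), for large $n$ some pivot has magnitude at least $N^{\gamma-\varepsilon}$ with probability at least $1-\varepsilon$. Together with Lemma~\ref{lem:entries}, this shows that $\max_k|U_{kk}|$ and $\max_k\|B^{(k)}\|_{\max}$ are both $N^{\gamma+o(1)}$. Proposition~\ref{prop:max} now gives $\rho(B)$. Finally, $\log_2|U_{NN}|$ is distributed as $X_{1^n}=\min_x\Sigma_x$, which is $(\beta+o(1))n$ by \eqref{eq:brw}.
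\end{proof}

\begin{remark}
A letter $0$ never increases the largest weight, yet inserting zeros increases the exponent. The reason is that Min, during a long run of ones, depends on rare subtrees of very small value. A single move by Max avoids such a subtree unless its sibling is also unfavorable. This resembles the slowing of a front by a cutoff, described by Brunet and Derrida \cite{BD97}.
\end{remark}

\section{Linear families of Hadamard matrices}\label{sec:had}

In this section $N$ is any positive integer. A \emph{complex Hadamard matrix} has entries of modulus one and satisfies $HH^*=NI$. Write $\circ$ for the entrywise product. A \emph{linear family} is a set
\[
H\circ G=\{H\circ g:g\in G\}
\]
of complex Hadamard matrices, where $G$ is a group, under $\circ$, of matrices with entries of modulus one. For real matrices, this means an affine subspace of $\{\pm1\}^{N\times N}\cong\mathbb F_2^{N^2}$ consisting of Hadamard matrices. Another example is $G=\{(e^{\mathrm iR_{jk}})_{j,k}:R\in V\}$, where $V$ is a vector space of real matrices. Then $H\circ G$ is an \emph{affine family} of dimension $\dim V$ in the sense of Tadej and \.Zyczkowski \cite{TZ06}, except that we do not normalize the first row and column.

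Butterflies give large examples. Let $\Gamma$ be a subgroup of the unit circle that contains $-1$. Put $\mathcal F_1=\Gamma$, and for $N=2^n\ge2$ let $\mathcal F_N$ consist of the matrices
\begin{equation}\label{eq:family}
\begin{bmatrix}A_1&A_2\\-DA_1&DA_2\end{bmatrix},\qquad A_1,A_2\in\mathcal F_{N/2},\quad D\text{ diagonal with diagonal entries in }\Gamma .
\end{equation}
This is a standard doubling construction (see \cite{Di04,TZ06}). The family is linear, and it is closed under multiplying rows by elements of $\Gamma$. It therefore contains the butterfly Hadamard matrices of \cite{PM24}. The matrix \eqref{eq:family} determines $A_1$, $A_2$ and $D$. So the number $f(N)$ of free parameters in $\Gamma$ satisfies $f(N)=2f(N/2)+N/2$, which gives
\[
f(N)=N+\tfrac12N\log_2N .
\]

The usual upper bound on the dimension of a family is the defect, obtained by linearizing the orthogonality relations \cite{TZ06}. At a real Hadamard matrix it is about $N^2/2$. For linear families, the butterfly count is within a factor of two of the truth.

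\begin{theorem}\label{thm:linear}
For every linear family of complex Hadamard matrices of order $N$, there is a set of at most $N+(N-1)\log_2N$ positions such that each member of the family is determined by its entries in those positions.
\end{theorem}

In particular, a linear family of real Hadamard matrices has at most $2^{N+(N-1)\log_2N}$ members, and an affine family has dimension at most $N+(N-1)\log_2N$.

The proof reveals the rows in random order and charges the free parameters of each row to a decrease in entropy. Entropy is used in a similar way in lower bounds for two-query locally decodable codes \cite{GKST06}. The use of Parseval's identity is related to the lower bound on the size of trades in \cite{OW15}.

For a set $I$ of rows, let $G_I$ be the subgroup of those $g\in G$ that equal $1$ throughout the rows in $I$. For a row $i\notin I$, put columns $x$ and $y$ in the same \emph{class} if $g_{ix}=g_{iy}$ for all $g\in G_I$. Let $\mathcal P_i(I)$ be the resulting partition of the columns, and let
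\[
\mathcal E_i(I)=\sum_{P\in\mathcal P_i(I)}\frac{|P|}N\log_2\frac N{|P|}\ \in[0,\log_2N]
\]
be its entropy. Enlarging $I$ makes the partition coarser, so it cannot increase the entropy.

\begin{lemma}\label{lem:entropy}
For $i\notin I$,
\[
|\mathcal P_i(I)|-1\le\sum_{j\notin I\cup\{i\}}\bigl(\mathcal E_i(I)-\mathcal E_i(I\cup\{j\})\bigr).
\]
\end{lemma}

\begin{proof}
For a set $P$ of columns, put $z_j(P)=\sum_{x\in P}H_{ix}\overline{H_{jx}}$. Then $|z_j(P)|\le|P|$. We first show that
\begin{equation}\label{eq:vanish}
z_j(P)=0\qquad\text{for all }j\in I\text{ and }P\in\mathcal P_i(I).
\end{equation}
Each class $P$ defines a character of $G_I$ by $\chi_P(g)=g_{ix}$, where $x\in P$. Distinct classes define distinct characters. Orthogonality of rows $i$ and $j$ of $H\circ g$ says that $\sum_Pz_j(P)\chi_P(g)=0$ for all $g\in G_I$. Distinct characters are linearly independent, which proves \eqref{eq:vanish}.

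Now let $j\notin I\cup\{i\}$ and $P\in\mathcal P_i(I)$. Let $Q$ be the class of $\mathcal P_i(I\cup\{j\})$ that contains $P$. Applying \eqref{eq:vanish} to $I\cup\{j\}$ gives $z_j(Q)=0$. Hence $|z_j(P)|=|z_j(Q\setminus P)|\le|Q|-|P|$. Since $\log_2(1+u)\ge u\ge u^2$ for $0\le u\le1$,
\[
\log_2\frac{|Q|}{|P|}\ge\frac{|z_j(P)|^2}{|P|^2}.
\]
Multiplying by $|P|/N$ and summing over the classes gives
\begin{equation}\label{eq:drop}
\mathcal E_i(I)-\mathcal E_i(I\cup\{j\})\ge\sum_{P\in\mathcal P_i(I)}\frac{|z_j(P)|^2}{N|P|}.
\end{equation}
The rows of $H$ form an orthogonal basis, so $\sum_{j=1}^N|z_j(P)|^2=N|P|$. The term $j=i$ equals $|P|^2$, and the terms $j\in I$ vanish. Summing the right side of \eqref{eq:drop} over the remaining $j$ therefore gives $\sum_P(1-|P|/N)=|\mathcal P_i(I)|-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Order the rows as $i_1,\dots,i_N$, and let $I_k=\{i_1,\dots,i_k\}$. For $0\le k<N$, mark in row $i_{k+1}$ one position from each class of $\mathcal P_{i_{k+1}}(I_k)$. Let $\nu_k$ be the number of positions marked in that row. If $g\in G_{I_k}$ equals $1$ at these positions, then $g\in G_{I_{k+1}}$. By induction, an element of $G$ that equals $1$ at all marked positions is the identity. So the marked entries determine a member of the family.

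Choose the order uniformly at random, and put $e_k=\E\,\mathcal E_{i_{k+1}}(I_k)$. The sequence $e_k$ is nonincreasing. Averaging Lemma~\ref{lem:entropy} gives
\[
\E\nu_k-1\le(N-k-1)(e_k-e_{k+1})\qquad(0\le k\le N-2).
\]
For $k=N-1$ the sum in the lemma is empty, so $\nu_{N-1}=1$. Hence
\[
\E\sum_k\nu_k\le N+(N-1)(e_0-e_{N-1})\le N+(N-1)\log_2N,
\]
and some order does at least as well as the average.
\end{proof}

Over a large alphabet, linear families account for all Hadamard matrices. Let $h_q(N)$ be the number of complex Hadamard matrices of order $N$ whose entries are $q$th roots of unity.

\begin{corollary}
For each $N$ there is a constant $K_N$ such that $h_q(N)\le K_N\,q^{N+(N-1)\log_2N}$ for all $q$. If $N=2^n$ and $q$ is even, then $h_q(N)\ge q^{N+\frac12N\log_2N}$.
\end{corollary}

\begin{proof}
The lower bound comes from \eqref{eq:family}. For the upper bound, consider the subvariety of $(\mathbb C^\times)^{N^2}$ defined by $\sum_xH_{ix}H_{jx}^{-1}=0$ for all $i\ne j$. By Laurent's theorem \cite{La84}, its points whose coordinates are roots of unity lie in finitely many cosets of subtori, each contained in the variety. Let $K_N$ be the number of these cosets. In any one of them, the points whose coordinates are $q$th roots of unity form a linear family or the empty set. Apply Theorem~\ref{thm:linear}.
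\end{proof}

\begin{remark}
For real matrices, linearity cannot be dropped. In \eqref{eq:family}, take $D=I$, let $A_1,A_2$ be arbitrary Hadamard matrices of order $m$, and permute the rows. The left halves of the rows reveal the pairs, so each matrix arises at most $2^mm!$ times. Thus $h_2(2m)\ge(2m-1)!!\,h_2(m)^2$, and $\log_2h_2(N)=\Omega(N\log^2N)$ for $N=2^n$. We claim no novelty for this elementary count. It shows that the bound $2^{O(N\log N)}$ conjectured in \cite{FJZ22} needs a restriction, and Theorem~\ref{thm:linear} shows that linearity is a sufficient one.
\end{remark}

\section{Conclusions and future directions}

Partial pivoting on a diagonal butterfly reduces to the max--min recursion \eqref{eq:rec}. This gives the sharp worst-case growth $N$, attained only by Hadamard matrices, and the typical growth $N^{\alpha+\gamma+o(1)}$. The butterfly construction of Hadamard matrices has, up to a factor of two, the largest number of parameters of any linear construction.

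Three questions remain. The first is to evaluate $\gamma$, and to decide whether a periodic word attains it. The second is whether GECP growth on the random diagonal ensembles is polynomial. Column exchanges destroy the pairing used in Lemma~\ref{lem:block}, so this needs a different method. The third is to close the factor of two in Theorem~\ref{thm:linear}, and to decide whether nonlinear continuous families of complex Hadamard matrices also have dimension $O(N\log N)$.

\appendix

\section{The largest entry of a random diagonal butterfly}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Label rows and columns by words $x,y\in\{0,1\}^n$. By \eqref{eq:def}, $|B_{xy}|$ is a product of $n$ factors. The factor at level $j$ is $|\cos\theta|$ if $x_j=y_j$, and $|\sin\theta|$ otherwise. Its angle $\theta$ is indexed by $(j;\,x_{j+1}\cdots x_n)$ in the simple ensemble, and by $(j;\,y_1\cdots y_{j-1};\,x_{j+1}\cdots x_n)$ in the nonsimple ensemble.

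In the simple ensemble, maximizing over $y$ replaces each factor by $\max(|\cos\theta|,|\sin\theta|)$. Reading $x$ from right to left, we see that $-\log_2\|B\|_{\max}$ is the minimum at depth $n$ of a branching random walk with $\psi=2\phi_s$. The claim follows from \eqref{eq:brw}.

Now consider the nonsimple ensemble, and let $\lambda$ attain the maximum that defines $\alpha$. Then
\[
\E\|B\|_{\max}^\lambda\le\sum_{x,y}\E|B_{xy}|^\lambda=(4\phi(\lambda))^n=N^{-\lambda\alpha},
\]
and Markov's inequality gives the upper bound.

For the lower bound we use the second moment method. Let $\xi=-\log_2|\cos\theta|$. For $\mu>0$, tilt the law of $\xi$ by the density $2^{-\mu\xi}/\phi(\mu)$. Let $a_\mu$ be the tilted mean, and put $J_\mu=-\mu a_\mu-\log_2\phi(\mu)$. Differentiating at the maximizer gives $a_\lambda=\alpha$ and $J_\lambda=2$. Also $J_\mu$ is continuous and strictly increasing in $\mu$. Given $\varepsilon>0$, we may therefore fix $\mu<\lambda$ such that $a=a_\mu\le\alpha+\varepsilon$ and $J=J_\mu\in(1,2)$. For $l$ independent copies of $\xi$ with sum $\Sigma$, the original law has density
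\begin{equation}\label{eq:tilt}
2^{-Jl+\mu(\Sigma-al)}
\end{equation}
with respect to the tilted law.

The quantity $-\log_2|B_{xy}|$ is a sum of $n$ independent copies of $\xi$. Let $F_{xy}$ be the event that, for every $j\le n$, the sum of the first $j$ terms is within $n^{2/3}$ of $aj$. Under the tilted law this event has probability tending to one, by Kolmogorov's inequality. So $\P(F_{xy})=2^{-Jn+o(n)}$ by \eqref{eq:tilt}. The number $Z$ of pairs $(x,y)$ for which $F_{xy}$ occurs thus has $\E Z=2^{(2-J)n+o(n)}\to\infty$.

The levels at which two entries use the same angle form an interval. If it is empty, the two events are independent. For fixed $(x,y)$ and $l\ge1$, at most $n2^{n-l+2}$ pairs $(x',y')$ share exactly $l$ levels with $(x,y)$. The other $n-l$ terms for $(x',y')$ are independent of $F_{xy}$. On $F_{x'y'}$, their sum is within $3n^{2/3}$ of $a(n-l)$. By \eqref{eq:tilt},
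\[
\P(F_{x'y'}\mid F_{xy})\le2^{-J(n-l)+3\mu n^{2/3}}.
\]
Since $J>1$, summing over $(x',y')$ and $l$ gives $\operatorname{Var}Z\le2^{o(n)}\,\E Z=o((\E Z)^2)$. By Chebyshev's inequality, $Z>0$ with probability tending to one. On that event, $\|B\|_{\max}\ge2^{-(\alpha+\varepsilon)n-n^{2/3}}$.
\end{proof}

\end{document}
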